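# Too Many Goals: A Short Proof That Cut Is Not Eliminable in Coinductive LJ

Claude

*Autonomous unpublished manuscript*

## Abstract

Gentzen's calculus **LJ** has cut elimination, but Komendantskaya, Rozplokhas and Basold showed that its coinductive extension **CLJ** does not. Their proof builds an invariant set of sequents, with a different condition on terms for each of the three contexts of **CLJ**. In this paper, we obtain the same theorem by inspecting a single axiom of a supposed cut-free proof. The argument works both with and without fixpoint terms. It also shows that an atom has a cut-free proof from a finite Horn clause program exactly when it belongs to a finite comodel of that program.

## 1 Introduction

The cut rule lets a proof pass through a lemma. A calculus has *cut elimination* if such lemmas are never necessary, and the standard example is **LJ** (Gentzen 1969). Coinductive proof systems, such as coinductive logic programming (CoLP) (Gupta et al. 2007) and coinductive uniform proofs (Basold et al. 2019), also let a goal serve as a hypothesis in its own proof, subject to a guardedness condition. Schematically, the two principles are:

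$$
\frac{\Gamma\vdash\psi\qquad\Gamma,\psi\vdash\varphi}{\Gamma\vdash\varphi}\ (\text{Cut})
\qquad\qquad
\frac{\Gamma,\varphi\vdash\varphi}{\Gamma\vdash\varphi}\ (\text{Co-fix})
$$

Circular reasoning can make cut indispensable. This is known for cyclic proofs in separation logic (Kimura et al. 2020) and in first-order logic with inductive definitions (Oda et al. 2025). Komendantskaya et al. (2020) established it for **CLJ**, a dialect of **LJ** with a guarded (Co-fix) rule. We give a simpler proof of their theorem, keeping their calculus and their counterexample.

**The Counterexample.** Take a constant $a$ and the clause

$$\kappa:\quad \forall x.\ p(f(x))\to p(x).$$

With cut, $p(a)$ follows from the lemma $\chi=\forall x.\,p(x)$, which is proven by coinduction. Figure 1 gives the derivation, using the rules of Section 3. The theorem says that $p(a)$ has no cut-free proof.

$$
\begin{array}{rll}
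1. & \{p(x)\}+\emptyset+\{\chi\}\vdash p(x) & (\text{Axiom})\\
2. & \emptyset+\{p(f(x))\}+\emptyset\vdash p(f(x)) & (\text{Axiom})\\
3. & \emptyset+\{\chi\}+\emptyset\vdash p(f(x)) & (\forall\text{-L-G}),\ 2\\
4. & \{p(f(x))\to p(x)\}+\emptyset+\{\chi\}\vdash p(x) & (\to\text{-L-T}),\ 1,3\\
5. & \{\kappa\}+\emptyset+\{\chi\}\vdash p(x) & (\forall\text{-L-T}),\ 4\\
6. & \{\kappa\}+\emptyset+\{\chi\}\vdash \chi & (\forall\text{-R}),\ 5\\
7. & \{\kappa\}+\emptyset+\emptyset\vdash \chi & (\text{Co-fix}),\ 6\\
8. & \{\kappa\}+\{p(a)\}+\emptyset\vdash p(a) & (\text{Axiom})\\
9. & \{\kappa\}+\{\chi\}+\emptyset\vdash p(a) & (\forall\text{-L-G}),\ 8\\
10. & \{\kappa\}+\emptyset+\emptyset\vdash p(a) & (\text{Cut}),\ 7,9
\end{array}
$$

*Fig. 1: The proof of $p(a)$ with cut, after Komendantskaya et al. (2020).*

**Why Cut Is Needed.** A finite proof contains only finitely many of the goals $p(a),p(f(a)),p(f(f(a))),\dots$. Consider the last of these that occurs, at a place where it first becomes the goal. Without cut, no earlier coinduction hypothesis can close it, because such hypotheses are copies of earlier goals. The clause $\kappa$ cannot close it either, because that would produce the next goal in the list. The proof in Section 3 consists of these two observations.

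**Beyond the Counterexample.** Section 4 applies the same reasoning to atomic goals over any finite Horn clause program. The main theorem does not depend on that section.

## 2 Background: Terms and Horn Clauses

We fix a first-order signature. *Terms* may be read throughout as ordinary first-order terms, with $\equiv$ denoting syntactic equality.

Everything below also holds if we admit the simply typed $\lambda$-terms and guarded fixpoint terms of Basold et al. (2019). In that case $\equiv$ is the congruence generated by the reductions

$$(\lambda x.\,M)\,N\longrightarrow M[N/x],\qquad \mathrm{fix}\,x.\,M\longrightarrow M[\mathrm{fix}\,x.\,M/x].$$

Reduction is confluent, so distinct normal forms are not convertible (see Basold et al. 2019, Section 2).

Formulae are built from atoms with $\wedge,\vee,\to,\forall,\exists$. We identify formulae that differ only by convertible terms. Under either reading, the atoms $p(f^n(a))$ for $n\ge0$ are pairwise distinct.

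**Definition 2.1 (Horn Clauses and Programs).** A *Horn clause* is a formula $\forall\vec x.\ B_1\wedge\dots\wedge B_m\to B$, where $B$ and the $B_i$ are ordinary first-order atoms. Its *head* is $B$ and its *body* is $B_1\wedge\dots\wedge B_m$. For $m=0$, the clause is the *fact* $\forall\vec x.\,B$. An *instance* is obtained by dropping the quantifiers and substituting terms for $\vec x$. A *program* is a finite set of Horn clauses.

## 3 The Calculus CLJ; Proof of Cut Non-Elimination

A sequent of **CLJ** has the form $\Gamma_T+\Gamma_A+\Gamma_C\vdash\varphi$, and we call $\varphi$ its *goal*. The context $\Gamma_T$ holds the theory, $\Gamma_A$ holds assumptions that are ready for use, and $\Gamma_C$ holds coinduction hypotheses that may not be used yet.

Figure 2 lists the rules of Komendantskaya et al. (2020). In addition, there are the *structural rules* of weakening, exchange and contraction, for each of $\Gamma_T$ and $\Gamma_A$. Proofs are finite trees with the root at the bottom and (Axiom) at every leaf.

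$$
\frac{\varphi'\in\Gamma_T\cup\Gamma_A\qquad\varphi\equiv\varphi'}{\Gamma_T+\Gamma_A+\Gamma_C\vdash\varphi}\ (\text{Axiom})
\qquad
\frac{\Gamma_T+\Gamma_A+\Gamma_C,\varphi\vdash\varphi}{\Gamma_T+\Gamma_A+\Gamma_C\vdash\varphi}\ (\text{Co-fix})
$$

$$
\frac{\Gamma_T,\psi[N/x]+\Gamma_A+\Gamma_C\vdash\varphi}{\Gamma_T,\forall x.\psi+\Gamma_A+\Gamma_C\vdash\varphi}\ (\forall\text{-L-T})
\qquad
\frac{\Gamma_T,\psi+\Gamma_A+\Gamma_C\vdash\varphi\qquad\Gamma_T+\Gamma_A,\Gamma_C+\emptyset\vdash\xi}{\Gamma_T,\xi\to\psi+\Gamma_A+\Gamma_C\vdash\varphi}\ (\to\text{-L-T})
$$

$$
\frac{\Gamma_T+\Gamma_A,\psi[N/x]+\Gamma_C\vdash\varphi}{\Gamma_T+\Gamma_A,\forall x.\psi+\Gamma_C\vdash\varphi}\ (\forall\text{-L-G})
\qquad
\frac{\Gamma_T+\Gamma_A,\psi+\Gamma_C\vdash\varphi\qquad\Delta\vdash\xi}{\Gamma_T+\Gamma_A,\xi\to\psi+\Gamma_C\vdash\varphi}\ (\to\text{-L-G})
$$

$$
\frac{\Gamma_T,\psi_i+\Gamma_A+\Gamma_C\vdash\varphi}{\Gamma_T,\psi_1\wedge\psi_2+\Gamma_A+\Gamma_C\vdash\varphi}\ (\wedge\text{-L-T})
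\qquad
\frac{\Gamma_T+\Gamma_A,\psi_i+\Gamma_C\vdash\varphi}{\Gamma_T+\Gamma_A,\psi_1\wedge\psi_2+\Gamma_C\vdash\varphi}\ (\wedge\text{-L-G})
$$

$$
\frac{\Delta\vdash\varphi_1\qquad\Delta\vdash\varphi_2}{\Delta\vdash\varphi_1\wedge\varphi_2}\ (\wedge\text{-R})
\qquad
\frac{\Delta\vdash\varphi\qquad x\notin FV(\Delta)}{\Delta\vdash\forall x.\varphi}\ (\forall\text{-R})
\qquad
\frac{\Delta\vdash\varphi[N/x]}{\Delta\vdash\exists x.\varphi}\ (\exists\text{-R})
$$

$$
\frac{\Gamma_T+\Gamma_A,\psi+\Gamma_C\vdash\varphi}{\Delta\vdash\psi\to\varphi}\ (\to\text{-R})
\qquad
\frac{\Delta\vdash\psi\qquad\Gamma_T+\Gamma_A,\psi+\Gamma_C\vdash\varphi}{\Delta\vdash\varphi}\ (\text{Cut})
$$

*Fig. 2: The calculus **CLJ**. Here $\Delta$ abbreviates $\Gamma_T+\Gamma_A+\Gamma_C$, and $i\in\{1,2\}$.*

**Theorem 3.1 (Cut Non-Elimination; Komendantskaya et al. 2020).** *The sequent*

$$\{\forall x.\ p(f(x))\to p(x)\}+\emptyset+\emptyset\vdash p(a)$$

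*is provable in **CLJ**, but has no cut-free proof.*

*Proof.* Figure 1 gives a proof. Suppose that $\pi$ is a cut-free one. Reading upwards from the root, the only non-atomic formulae that can arise are $\kappa$ and its instances, and these stay in $\Gamma_T$. Accordingly, the only rules that apply are (Axiom), (Co-fix), ($\forall$-L-T), ($\to$-L-T) and the structural rules.

As $\pi$ is finite, there is a greatest $n$ such that $A=p(f^n(a))$ is a goal in $\pi$. Choose a lowest sequent with goal $A$, and climb from it to an axiom, always taking the leftmost premise. No such step changes the goal or adds a new formula to $\Gamma_A$. Hence that axiom has goal $A$, and $A$ lies in its $\Gamma_A$ or its $\Gamma_T$.

- If $A\in\Gamma_A$, then $A\in\Gamma_A$ already in the chosen sequent. But a formula enters $\Gamma_A$ only from $\Gamma_C$, and enters $\Gamma_C$ only as the goal of a (Co-fix) inference. So $A$ is the goal of a lower sequent, contrary to our choice.
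- If $A\in\Gamma_T$, then $A$ was put there by ($\to$-L-T). The right premise of that inference has goal $p(f^{n+1}(a))$, contrary to the maximality of $n$. $\qquad\Box$

## 4 Cut-free Proofs as Finite Comodels

The proof above traces a goal back to a clause instance whose body is again a goal. For a general program, this leads to the notion of a comodel. We take it from Dagnino et al. (2020), but use atoms up to $\equiv$ where they use ground, possibly infinite, trees.

**Definition 4.1 (Comodel).** A set $X$ of atoms is a *comodel* of a program $P$ if every member of $X$ is the head of an instance of a clause of $P$ whose body atoms all lie in $X$.

**Example 4.1.** Every comodel of $\{\kappa\}$ that contains $p(a)$ contains all the atoms $p(f^n(a))$. In contrast, if fixpoint terms are admitted and $s=\mathrm{fix}\,x.\,f(x)$, then $\{p(s)\}$ is a comodel, since $s\equiv f(s)$.

**Theorem 4.1 (Cut-free Provability of Atoms).** *Let $P$ be a program and $A$ an atom. Then $P+\emptyset+\emptyset\vdash A$ has a cut-free proof if and only if $A$ belongs to a finite comodel of $P$.*

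*Proof.* Let $\pi$ be a cut-free proof. Reading upwards, all goals and all members of $\Gamma_A$ and $\Gamma_C$ are conjunctions of one or more atoms. The context $\Gamma_T$ contains only clauses of $P$, their partial or full instances, and heads of instances. Thus ($\wedge$-R) and ($\wedge$-L-G) are the only rules that can occur beyond those in Theorem 3.1.

Let $X$ be the finite set of atoms occurring in goals of $\pi$, so that $A\in X$. Given $B\in X$, choose a lowest sequent whose goal contains $B$. Every atom occurring in its $\Gamma_A$ comes from the goal of a lower (Co-fix) inference, so $B$ does not occur there. Climb to an axiom through leftmost premises, except that at ($\wedge$-R) we take a premise whose goal contains $B$. No new atom enters $\Gamma_A$ on the way, so the axiom uses $\Gamma_T$. Since no member of $\Gamma_T$ is a conjunction, the formula used is $B$ itself. Hence $B$ is either an instance of a fact, or the head of an instance whose body became a goal by ($\to$-L-T). Therefore $X$ is a comodel.

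Conversely, let $X$ be a finite comodel. We derive $P+H+\emptyset\vdash B$ without cut for all $H\subseteq X$ and $B\in X$, by induction on $|X\setminus H|$. If $B\in H$, use (Axiom). Otherwise, choose a clause instance with head $B$ and body atoms $B_1,\dots,B_m\in X$. Apply (Co-fix), copy the clause by contraction, and instantiate the copy by ($\forall$-L-T). If $m=0$, finish with (Axiom). If $m>0$, apply ($\to$-L-T). Its left premise is an axiom, and its right premise

$$P+H,B+\emptyset\vdash B_1\wedge\dots\wedge B_m$$

follows from the induction hypothesis by ($\wedge$-R). Taking $H=\emptyset$ and $B=A$ completes the proof. $\qquad\Box$

## 5 Conclusions, Related and Future Work

Theorem 3.1 is due to Komendantskaya et al. (2020), and theirs is the only earlier proof of it that we know. They define a set of bad sequents with goals $p(N)$, over simple first-order terms. It excludes the atoms $p(f^i(N))$ from $\Gamma_T$ and $\Gamma_A$ for all $i\ge0$, and from $\Gamma_C$ for all $i>0$. They then check that every cut-free inference with a bad conclusion has a bad premise. At ($\to$-L-T), the choice of premise depends on whether the instantiating term has the form $f^k(N)$, and the conditions must be re-established when the goal changes.

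Our proof shares with theirs the initial observation about which formulae can occur. After that, it needs no set of bad sequents and no case analysis on instantiating terms. It follows one atom along a branch on which the goal never changes and no coinduction hypothesis is released.

Two further lines of work are close to ours. Following an outermost branch of a supposed cut-free proof is a known technique: Kimura et al. (2020) use a rightmost path in cyclic separation logic, as discussed by Oda et al. (2025). The link between circular hypotheses, regular proof trees and finite comodels is due to Dagnino (2021) and Dagnino et al. (2020). The latter paper also uses the clause $\kappa$, adapted from Ancona and Dovier (2015), to illustrate the incompleteness of coinductive resolution.

Theorem 4.1 is the counterpart of that link for **CLJ**, where left rules may be applied regardless of the current goal. Komendantskaya et al. (2020) point out the correspondence with regular proofs, and they translate CoLP derivations into cut-free proofs. The second half of our proof of Theorem 4.1 follows the same construction.

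We have treated only **CLJ**. In a classical calculus with several formulae on the right of a sequent, the choice of a lowest goal would have to be revisited, and we leave this for future work.

## References

Ancona, D. and Dovier, A. 2015. A theoretical perspective of coinductive logic programming. *Fundamenta Informaticae 140*, 3–4, 221–246.

Basold, H., Komendantskaya, E., and Li, Y. 2019. Coinduction in uniform: Foundations for corecursive proof search with Horn clauses. In *ESOP 2019*. 783–813. arXiv:1811.07644.

Dagnino, F. 2021. Foundations of regular coinduction. *Logical Methods in Computer Science 17*, 4, article 2. arXiv:2006.02887.

Dagnino, F., Ancona, D., and Zucca, E. 2020. Flexible coinductive logic programming. *Theory and Practice of Logic Programming 20*, 6. arXiv:2008.02140.

Gentzen, G. 1969. Investigations into logical deduction. In *The Collected Papers of Gerhard Gentzen*, M. Szabo, Ed. 68–131.

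Gupta, G., Bansal, A., Min, R., Simon, L., and Mallya, A. 2007. Coinductive logic programming and its applications. In *ICLP 2007*. 27–44.

Kimura, D., Nakazawa, K., Terauchi, T., and Unno, H. 2020. Failure of cut-elimination in cyclic proofs of separation logic. *Computer Software 37*, 39–52.

Komendantskaya, E., Rozplokhas, D., and Basold, H. 2020. The new normal: We cannot eliminate cuts in coinductive calculi, but we can explore them. *Theory and Practice of Logic Programming 20*, 6, 990–1005. arXiv:2008.03714.

Oda, Y., Brotherston, J., and Tatsuta, M. 2025. The failure of cut-elimination in cyclic proof for first-order logic with inductive definitions. *Journal of Logic and Computation 35*, 2, exad068. arXiv:2106.11798.
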